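# The Size of Linear and Semidefinite Programs that Fit a RUM to $k$-Slates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a convex program must be in order to fit a Random Utility Model (RUM) to the winner distributions of all size-$k$ subsets of $n$ items, with additive error $\delta$ in average $\ell_1$-distance. We prove that every linear or semidefinite formulation has size $2^{\Omega(\min\{n/k,\,1/\delta^2\})}$. The bound is unconditional and holds for every $k\ge2$. It comes from encoding an error-correcting code in a ranking problem whose weight is spread over all pairs of items. For constant $k$ the bound is nearly tight: we construct a linear program of size $n^k\cdot2^{\tilde O(1/\delta^2)}$.

## 1 INTRODUCTION

In discrete choice, a user is shown a slate of items and picks one. A *Random Utility Model*, or *RUM*, explains such choices by a distribution over permutations of the universe $[n]$: the user draws a permutation and takes the slate's highest-ranked item. Fitting a RUM means finding one whose winner distributions are close to the observed ones.

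Chierichetti et al. (2023) showed that, given the winner distributions of all slates of size $k$, the best average $\ell_1$-error can be approximated to within an additive $\delta$ in polynomial time, for constant $k$ and $\delta$. Their linear program (LP) has one variable per permutation. They solve it by the ellipsoid method, with an approximate oracle for the *weighted feedback hyperedge set* (WFHS) problem, and they ask whether the ellipsoid method can be avoided.

The most direct way to avoid it is to replace the $n!$ variables by a small LP or semidefinite program (SDP) that approximately describes the set of RUMs. One might hope for size polynomial in $n^k$ and $1/\delta$, which would also remove the restriction to constant $\delta$. In this paper we determine how far this approach can go.

**Our Contributions.** We show that *(i)* every LP or SDP formulation with error $\delta$ has size $2^{\Omega(\min\{n/k,\,\delta^{-2}\})}$, and *(ii)* for constant $k$, there is an LP formulation of size $n^k\cdot 2^{O(\delta^{-2}\log^2(1/\delta))}$.

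Thus, for constant $k$, a polynomial-size LP exists for every constant $\delta$, but no SDP of size $n^{O(1)}2^{o(1/\delta^2)}$ exists. For $\delta=n^{-\alpha}$, the logarithm of the optimal size is $n^{\min\{1,2\alpha\}+o(1)}$, for LPs and SDPs alike. In particular, error $1/\sqrt n$ already requires size $2^{\Omega(n)}$, while size $n2^{n-1}$ suffices for error zero. The lower bound also applies to relaxations of WFHS.

The main difficulty is the exponent $2$. A hard instance with $N$ variables and $O(N)$ binary constraints has a gap of $O(1/N)$ when averaged over all pairs. Even a lossless translation of it into rankings would therefore give only $2^{\Omega(1/\delta)}$. We turn a sparse instance into a dense ranking problem whose average gap is $\Omega(1/\sqrt N)$. The permutations that encode solutions do not depend on the objective, which is what a size lower bound requires.

Our bounds concern programs in which the data enter only through the right-hand sides, as in the LP of Chierichetti et al. (2023), or only through the objective. They are not bounds on the running time of arbitrary algorithms.

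**Previous Work.** RUMs have an exact flow formulation of size $n2^{n-1}$ (Fiorini, 2004), which underlies recent solvers (Chang et al., 2026). The closest lower bound is in Davis-Stober et al. (2018): by results of Maksimenko (2017) and Kaibel and Weltge (2015), exact LPs for $k=2$ have size at least $(3/2)^{\lfloor n/2\rfloor}$. Our bound differs in that (i) it allows error, with a nearly optimal dependence on it, (ii) it covers SDPs, and (iii) it covers every $k$. For dense quadratic objectives, Fawzi (2018) proved an LP lower bound of $\exp(\Omega(N^{1/3}))$ at the scale that corresponds to $\delta\approx1/\sqrt N$.

Lower bounds for general SDP relaxations begin with Lee et al. (2015). Exponential ones were obtained recently for matchings (OpenAI, 2026), for constraint satisfaction (Kothari and Lin, 2026), and through bounded independence (arXiv:2612.35578). Our Theorem 6 is a statement of this kind, and we claim no priority for it or for its technique. We prove it in full because our reduction needs one fixed code. The proof draws on random parity constraints (Grigoriev, 2001; Schoenebeck, 2008), approximation by low-degree squares (Lee et al., 2015), pseudo-calibration (Barak et al., 2016), and rescaling of factorizations (Briët et al., 2015).

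Our reduction adapts the Gaussian embedding of $\ell_2$ into $\ell_1$ (Figiel et al., 1977); Regev and Rosen (2006) used such embeddings to transfer hardness between norms. Our upper bound combines vertex sampling (Alon et al., 2003) with correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012), which Yoshida and Zhou (2014) applied to LPs for dense problems.

**Organization.** Section 2 defines formulations. Section 3 constructs a hard matrix from a code, Section 4 turns it into a dense ranking problem, and Section 5 derives the lower bound. Section 6 gives the upper bound.

## 2 PRELIMINARIES

Let $2\le k\le n$ and $\mathcal S=\binom{[n]}k$. We consider real vectors $y=(y_S(i))_{i\in S\in\mathcal S}$, with the norm
$$\|y\|=\operatorname{avg}_{S\in\mathcal S}|y_S|_1 .$$
A *dataset* is a vector in which every $y_S$ is a probability distribution. For a permutation $\pi$, let $y^\pi_S$ be the point mass on the highest-ranked item $\pi(S)$ of $S$.

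**Definition 1 (RUM polytope).** Let $\mathcal R$ be the convex hull of the vectors $y^\pi$. The optimal fitting error of a dataset $P$ is $\epsilon_1(P)=\min_{y\in\mathcal R}\|y-P\|$.

A set has *size* $r$ if it is an affine image of $\{x: L(x)\succeq0\}$, where $L$ is an affine map into the symmetric $r\times r$ matrices. The description is *linear* if $L$ is diagonal, in which case $r$ counts inequalities. Variables and equations are free, and each additional linear inequality adds one to the size.

**Definition 2 (Formulation).** A *$\delta$-formulation* is a set $Q$ of this form such that every point of $Q$ is within distance $\delta$ of a point of $\mathcal R$, and vice versa.

The distance from $P$ to a $\delta$-formulation is within $\delta$ of $\epsilon_1(P)$. Conversely, the definition captures the following two kinds of programs.

*Fitting programs.* Consider a minimization program of size $r$ whose constraints and objective are jointly affine in its variables and in $P$. Suppose its value is within $\delta$ of $\epsilon_1(P)$ for every dataset $P$. Then the datasets that admit a solution of value at most $2\delta$ form a $3\delta$-formulation of size $r+k\binom nk+1$.

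*WFHS relaxations.* WFHS asks to minimize $\sum_S w_S(\pi(S))=\langle w,y^\pi\rangle$. Suppose the points of $Q$ satisfy $\sum_i y_S(i)=1$ for all $S$, and $\inf_{y\in Q}\langle w,y\rangle$ is within $\delta\binom nk$ of the optimum for all weights in $[0,1]$. By shifting and scaling, the error is at most $2\delta\binom nk$ for weights in $[-1,1]$. By the separation theorem, $Q$ is a $3\delta$-formulation.

The *psd rank* of a nonnegative matrix $M$ is the least $r$ for which $M(b,z)=\operatorname{tr}(A(b)B(z))$, with $A(b)$ and $B(z)$ positive semidefinite (psd) of order $r$. We use the following standard consequence of SDP duality; see Gouveia et al. (2013).

**Theorem 3.** *Let $Q$ have size $r$, let $p_z$ be points of $Q$, and let $g_b$ be affine functions that are nonnegative on $Q$. Then the matrix $(g_b(p_z))_{b,z}$ has psd rank at most $r+1$.*

We write $\|\cdot\|_F$ for the Frobenius norm and $[\cdot]$ for the indicator of a statement. For $b\in\{\pm1\}^m$ and $U\subseteq[m]$, let $\chi_U(b)=\prod_{i\in U}b_i$. For a function $A$ on $\{\pm1\}^m$, let $\hat A(U)=\mathrm E_b[\chi_U(b)A(b)]$.

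## 3 A MATRIX WITH NO SMALL FACTORIZATION

Fix a sufficiently large absolute constant $h\in\mathbb N$. Let $m$ be a sufficiently large multiple of $h^4$, and set
$$\sigma=1/h,\qquad \rho=\sigma/2,\qquad \ell=\sigma^3m,\qquad d=24\sigma^4m .$$
In Sections 3–5, all hidden constants are absolute.

A map $\gamma:[m]\times[9]\to[\ell]$ defines a code $C\subseteq\{\pm1\}^m$. It encodes $x\in\{\pm1\}^\ell$ as the word $z$ with $z_i=\prod_{l=1}^9x_{\gamma(i,l)}$.

**Theorem 4.** *For some $\gamma$, the functions $\chi_U$ with $|U|\le d$ are orthonormal under the uniform distribution on $C$.*

*Proof.* Each character is either identically $1$ on $C$ or has mean zero there. It suffices to exclude the first case for sets of size $t$ with $1\le t\le2d$.

Choose $\gamma$ uniformly at random. The character of a given $t$-set is identically $1$ only if its $9t$ indices can be matched into equal pairs. This has probability at most $(9t/\ell)^{9t/2}$. The union bound over $t$-sets gives at most
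$$\left(\frac{em}t\Big(\frac{9t}{\ell}\Big)^{9/2}\right)^t\le\left(e\cdot9^{9/2}\cdot48^{7/2}\cdot\sigma^{1/2}\right)^t\le3^{-t}.$$
These bounds sum to less than $1$. ∎

Fix such a code. Let $\mathcal F$ be the set of $b\in\{\pm1\}^m$ such that $\langle b,z\rangle\le\rho m/4$ for all $z\in C$. By Hoeffding's inequality,
$$\Pr_b[b\notin\mathcal F]\le2^\ell e^{-\rho^2m/32}.\tag{1}$$
Our hard matrix is
$$M(b,z)=\frac\rho2-\frac{\langle b,z\rangle}m,\qquad b\in\mathcal F,\ z\in C.$$

To bound its psd rank, we first show that adding noise to a psd-valued function turns it into a sum of squares whose high-degree terms are damped.

**Theorem 5.** *Let $A$ map $\{\pm1\}^m$ to psd matrices of order $r$. There is a psd matrix $Z$, with $r\times r$ blocks $Z_{I,J}$ indexed by $I,J\subseteq[m]$, such that $\|Z\|_F^2\le\mathrm E_b\|A(b)\|_F^2$ and*
$$\sum_{I\triangle J=U}\sigma^{|I|+|J|}Z_{I,J}=\rho^{|U|}\hat A(U)\qquad\text{for all }U\subseteq[m].$$

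*Proof.* We prove the statement for all $m\ge1$ and all $r$, by induction on $m$.

For $m=1$, write $A(b)=A_0+bA_1$, so that $-A_0\preceq A_1\preceq A_0$. Define symmetric matrices $V,W$ by $V\pm W=(A_0\pm\rho A_1)^{1/2}$. Then $V\succeq0$, and
$$V^2+W^2=A_0,\qquad VW+WV=\rho A_1 .$$
Hence the psd matrix
$$Z=\begin{pmatrix}V\\ W/\sigma\end{pmatrix}\begin{pmatrix}V& W/\sigma\end{pmatrix}$$
satisfies the two required identities. Since $\|Z\|_F=\|V^2+W^2/\sigma^2\|_F$, we have
$$\|Z\|_F^2\le\|A_0\|_F^2+2\sigma^{-2}\operatorname{tr}(V^2W^2)+\sigma^{-4}\operatorname{tr}(W^4).\tag{2}$$

We bound the two traces. As $V$ and $WVW$ are psd,
$$\rho^2\|A_1\|_F^2=2\operatorname{tr}(V^2W^2)+2\operatorname{tr}(VWVW)\ge2\operatorname{tr}(V^2W^2).$$
Next, $(1-\rho)^2(A_0\pm\rho A_1)\preceq(1+\rho)^2(A_0\mp\rho A_1)$. The square root is operator monotone, so $(1-\rho)(V\pm W)\preceq(1+\rho)(V\mp W)$. Equivalently, $\pm W\preceq\rho V$. In an orthonormal eigenbasis of $W$, this gives $W_{ii}^2\le\rho^2V_{ii}^2\le\rho^2(V^2)_{ii}$. Therefore $\operatorname{tr}(W^4)\le\rho^2\operatorname{tr}(V^2W^2)$.

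Substituting into (2), with $\rho=\sigma/2$,
$$\|Z\|_F^2\le\|A_0\|_F^2+\tfrac9{32}\|A_1\|_F^2\le\mathrm E_b\|A(b)\|_F^2 .$$

For $m>1$, write $A(b',b_m)=A_0(b')+b_mA_1(b')$ and apply the construction above for each $b'$. This gives a psd-valued function $A'(b')$ of order $2r$, with $\mathrm E\|A'\|_F^2\le\mathrm E\|A\|_F^2$. Its four blocks satisfy
$$A'_{00}+\sigma^2A'_{11}=A_0,\qquad\sigma(A'_{01}+A'_{10})=\rho A_1 .$$
Apply the induction hypothesis to $A'$. Split each resulting block into four, indexed by whether $m\in I$ and whether $m\in J$. The first identity gives the claim for $m\notin U$, and the second gives it for $m\in U$. ∎

**Theorem 6.** *The psd rank of $M$ is at least $(\rho/8)\,e^{d/12}=2^{\Omega(m)}$.*

*Proof.* Take a factorization $M(b,z)=\operatorname{tr}(A(b)B(z))$ of minimum order $r$. By minimality, $\sum_zB(z)$ is nonsingular.

We first normalize the factors. Let $B_*$ maximize the determinant over the convex hull of the $B(z)$. Replace $B(z)$ by $B_*^{-1/2}B(z)B_*^{-1/2}$ and $A(b)$ by $B_*^{1/2}A(b)B_*^{1/2}$, so that the maximizer is the identity. Differentiating the determinant in the direction of $B(z)$ gives $\operatorname{tr}B(z)\le r$. Moreover, $\operatorname{tr}A(b)$ is a convex combination of entries of $M$. Hence $\|B(z)\|_F\le r$ and $\|A(b)\|_F\le2$. Set $A(b)=0$ for $b\notin\mathcal F$.

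For independent uniform $b\in\{\pm1\}^m$ and $z\in C$, define
$$K(b,z)=\sum_{|U|\le d}\rho^{|U|}\chi_U(b)\chi_U(z),\qquad\Gamma=\mathrm E\big[K(b,z)\operatorname{tr}(A(b)B(z))\big].$$
We estimate $\Gamma$ in two ways.

For each $z$, we have $\mathrm E_b[K(b,z)(\rho/2-\langle b,z\rangle/m)]=-\rho/2$. Also, $\mathrm E_b[K(b,z)^2]$ is at most the number of sets of size at most $d$. By Theorem 4, this number is at most $|C|\le2^\ell$. By (1) and Cauchy–Schwarz, dropping the vectors $b\notin\mathcal F$ changes the expectation by at most $2\cdot2^\ell e^{-\rho^2m/64}$. This is at most $\rho/4$, because $\ell=\sigma^3m$ and $h,m$ are large. Thus
$$\Gamma\le-\rho/4.\tag{3}$$

Now let $B_U=\mathrm E_z[\chi_U(z)B(z)]$ for $|U|\le d$, and $B_U=0$ otherwise. Theorem 4 and Bessel's inequality give $\sum_U\|B_U\|_F^2\le r^2$. With $Z$ from Theorem 5,
$$\Gamma=\sum_U\rho^{|U|}\operatorname{tr}(\hat A(U)B_U)=\langle Z,Y\rangle,\qquad\text{where }Y_{I,J}=\sigma^{|I|+|J|}B_{I\triangle J}.$$

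Write $Y=Y'+Y''$, where $Y'$ keeps the blocks with $|I|,|J|\le d/2$. Then $Y'=\mathrm E_z[\phi(z)\phi(z)^\top\otimes B(z)]$, where $\phi_I(z)=\sigma^{|I|}\chi_I(z)\,[\,|I|\le d/2\,]$. So $Y'$ is psd, and $\langle Z,Y'\rangle\ge0$.

Every nonzero block of $Y''$ has $|I|+|J|>d/2$. Therefore
$$\begin{aligned}\|Y''\|_F^2&\le2^{-d/2}\sum_U\|B_U\|_F^2\sum_{I\triangle J=U}(2\sigma^2)^{|I|+|J|}\\&=2^{-d/2}\sum_U\|B_U\|_F^2\,(4\sigma^2)^{|U|}(1+4\sigma^4)^{m-|U|}\\&\le r^2\,2^{-d/2}e^{d/6}\ \le\ r^2e^{-d/6}.\end{aligned}$$
Since $\|Z\|_F\le2$, we get $\Gamma\ge-2re^{-d/12}$. Comparing with (3) proves the claim. ∎

## 4 FROM THE CODE TO A DENSE RANKING PROBLEM

We express closeness to $C$ first as closeness to a subspace, then by a bilinear form with bounded entries, and finally by pairwise comparisons.

Let $N=15m$. Index the coordinates of $\mathbb R^N$ by pairs $(i,l)$ with $i\in[m]$ and $0\le l\le14$, and let $z(u)=(u_{i,0})_{i\in[m]}$. Let $\mathcal V$ be the subspace defined by
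$$u_{i,l}=u_{i',l'}\quad\text{whenever }l,l'\in[9]\text{ and }\gamma(i,l)=\gamma(i',l'),$$
$$\sum_{l=0}^9u_{i,l}-2\sum_{l=10}^{14}u_{i,l}=0\quad\text{for all }i\in[m].\tag{4}$$
Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $\Delta(u)=|u-\Pi u|_2^2$.

**Theorem 7.** *Every $z\in C$ equals $z(u)$ for some $u\in\mathcal V\cap\{\pm1\}^N$. Conversely, for every $u\in\{\pm1\}^N$ there is $z\in C$ with $|z(u)-z|_1\le18\Delta(u)$.*

*Proof.* Ten signs have product $1$ exactly when their sum is twice a sum of five signs. If $z$ encodes $x$, we can therefore set $u_{i,0}=z_i$ and $u_{i,l}=x_{\gamma(i,l)}$ for $l\in[9]$, and choose the remaining signs to satisfy (4).

For the converse, call $i$ *good* if $\sum_l(u-\Pi u)_{i,l}^2<1/9$. At most $9\Delta(u)$ indices are not good. Let $x_j$ be the sign of the common value of $\Pi u$ on $\gamma^{-1}(j)$, chosen arbitrarily if undefined. Let $z$ encode $x$.

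If $i$ is good, then $u_{i,l}=x_{\gamma(i,l)}$ for all $l\in[9]$. Moreover, the left side of (4) at $u$ is an even integer of absolute value less than $\sqrt{30}/3<2$, so it is zero. Hence $u_{i,0}=z_i$. ∎

Set $\eta=\rho/8640$ and $N'=\lceil64/\eta^2\rceil\,N$. The next step is the source of the exponent $2$: with $O(N^2)$ bounded coefficients, it measures $|\Pi u|_2$ at scale $N^{3/2}$.

**Theorem 8.** *There is an $N'\times N$ matrix $G$, with entries of absolute value at most $8/\eta$, such that for all $u\in\{\pm1\}^N$,*
$$\left|\frac{|Gu|_1}{N'}-|\Pi u|_2\right|\le\eta\sqrt N .$$

*Proof.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$, and let $\kappa=\mathrm E|\xi_1|>1/2$. Let $\operatorname{clip}$ truncate each coordinate to $[-4/\eta,4/\eta]$. Take the rows of $G$ to be independent copies of $\operatorname{clip}(\Pi\xi)/\kappa$.

Fix $u$. Without truncation we would have $\mathrm E|\langle u,\Pi\xi\rangle|/\kappa=|\Pi u|_2$. The truncation error $\langle u,\Pi\xi-\operatorname{clip}(\Pi\xi)\rangle$ is odd in $\xi$, so it has mean zero. The squared norm of its gradient is at most the number of truncated coordinates. Each coordinate of $\Pi\xi$ has variance at most $1$, so this number has expectation at most $\eta^2N/16$. By the Gaussian Poincaré inequality, the error has second moment at most $\eta^2N/16$. Hence $\mathrm E|Gu|_1/N'$ is within $\eta\sqrt N/2$ of $|\Pi u|_2$.

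As a function of all the Gaussian variables, $|Gu|_1/N'$ is $2\sqrt{N/N'}$-Lipschitz. By Gaussian concentration, it deviates from its mean by more than $\eta\sqrt N/2$ with probability at most $2e^{-\eta^2N'/32}\le2e^{-2N}$. A union bound over the $2^N$ vectors $u$ completes the proof. ∎

We now pass to rankings. Consider $N+N'+3$ *tokens*, divided into five groups:
$$\{a_1,\dots,a_N\},\quad\{c_1,\dots,c_{N'}\},\quad\{s_1\},\quad\{s_2\},\quad\{s_3\}.$$
Let $\mu(\alpha)$ be the reciprocal of the size of the group of token $\alpha$. A *comparison vector* $p$ has one coordinate for each ordered pair of tokens from different groups. Its norm is
$$\|p\|_\mu=\sum_{\alpha,\beta}\mu(\alpha)\mu(\beta)\,|p(\alpha,\beta)| .$$
A permutation $\tau$ of the tokens gives the vector $p^\tau(\alpha,\beta)=[\alpha\succ\beta]$, where $\succ$ means "ranks above in $\tau$".

**Theorem 9.** *There are affine functions $f_b$ of $p$, for $b\in\mathcal F$, and permutations $\tau_z$ and numbers $e_z\in[-\rho/16,\rho/16]$, for $z\in C$, such that:*

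*(i) the coefficient of $p(\alpha,\beta)$ in $f_b$ is nonnegative and at most $O(\sqrt N)\,\mu(\alpha)\mu(\beta)$;*

*(ii) $f_b(p^\tau)\le5\rho/16$ for every permutation $\tau$;*

*(iii) $f_b(p^{\tau_z})=\langle b,z\rangle/m+e_z$.*

*Proof.* Identify the coordinates of $\mathbb R^N$ with $[N]$. Define the following affine functions of the comparisons:
$$\begin{aligned}u_i&=2[a_i\succ s_2]-1,\qquad v_j=2[c_j\succ s_2]-1,\\t(\alpha)&=[s_1\succ\alpha]-[s_2\succ\alpha]+[s_3\succ\alpha],\\X_{ij}&=1-u_i+v_j-4[c_j\succ a_i],\\D_{ij}&=t(a_i)+1-t(c_j)+3[s_2\succ s_1]+3[s_3\succ s_2].\end{aligned}$$
We claim that every permutation satisfies
$$|X_{ij}-u_iv_j|\le4D_{ij}.\tag{5}$$
The difference $X_{ij}-u_iv_j=(1-u_i)(1+v_j)-4[c_j\succ a_i]$ always has absolute value at most $4$. If $s_1\succ s_2\succ s_3$ fails, then $D_{ij}\ge1$, because $-1\le t\le2$.

Otherwise, the three separators create four gaps, on which $t$ equals $0,1,0,1$ from top to bottom. So $D_{ij}$ is a nonnegative integer. It vanishes exactly when $a_i$ is in gap 1 or 3 and $c_j$ is in gap 2 or 4. In that case, $c_j\succ a_i$ holds exactly when $u_i=-1$ and $v_j=1$, so $X_{ij}=u_iv_j$. This proves (5).

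Now let
$$\Psi=\frac1{N'\sqrt N}\sum_{i,j}\big(G_{ji}X_{ij}-4|G_{ji}|D_{ij}\big),\qquad f_b=\frac{\langle b,z(u)\rangle}m+540(\Psi-1).$$

For (i), note that $\Psi$ is $\sqrt N$ times an average over $(i,j)$ of expressions with bounded coefficients, each involving only $a_i,c_j,s_1,s_2,s_3$. The term $\langle b,z(u)\rangle/m$ adds $O(1/N)$ to the coefficient of $[a_i\succ s_2]$. So all coefficients have the stated magnitude. We make them nonnegative by substituting $[\beta\succ\alpha]-1$ for $-[\alpha\succ\beta]$ where needed. This does not change the value on any permutation.

For (ii), we use (5), Theorem 8, and $|\Pi u|_2^2=N-\Delta(u)$ to get
$$\Psi\le\frac{v^\top Gu}{N'\sqrt N}\le\frac{|\Pi u|_2}{\sqrt N}+\eta\le1-\frac{\Delta(u)}{2N}+\eta .$$
By Theorem 7 and $b\in\mathcal F$,
$$\frac{\langle b,z(u)\rangle}m\le\frac\rho4+\frac{270\Delta(u)}N .$$
The terms in $\Delta(u)$ cancel, and $f_b\le\rho/4+540\eta=5\rho/16$.

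For (iii), choose $u\in\mathcal V\cap\{\pm1\}^N$ with $z(u)=z$, and choose signs $v$ with $v^\top Gu=|Gu|_1$. Let $\tau_z$ be any permutation of the form
$$\{a_i:u_i=1\}\succ s_1\succ\{c_j:v_j=1\}\succ s_2\succ\{a_i:u_i=-1\}\succ s_3\succ\{c_j:v_j=-1\}.$$
All $D_{ij}$ vanish, so $\Psi=|Gu|_1/(N'\sqrt N)$. By Theorem 8, this is within $\eta$ of $1$. Set $e_z=540(\Psi-1)$. Neither $\tau_z$ nor $e_z$ depends on $b$. ∎

## 5 A LOWER BOUND FOR $k$-SLATES

We replace each token by a class of items. The classes together occupy a $\Theta(1/k)$ fraction of the universe, so a constant fraction of the slates compare exactly two tokens.

**Theorem 10.** *There are absolute constants $c,c_0>0$ with the following property. Let $2\le k\le n$ and $\delta>0$, and suppose that $\lambda=\min\{n/k,\delta^{-2}\}\ge c_0$. Then every $\delta$-formulation, linear or semidefinite, has size at least $2^{c\lambda}$.*

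*Proof.* Let $m$ be the largest multiple of $h^4$ not exceeding $c_1\lambda$, where $c_1$ is a small absolute constant. We may assume that $N'\le n/(10k)$. Choose a multiple $g$ of $N'$ with $n/(20k)\le g\le n/(10k)$.

Assign to the tokens disjoint classes of items, giving $g\mu(\alpha)$ items to token $\alpha$. This uses $5g$ items. Call the remaining items *fillers*.

Define a linear map $\Phi$ into comparison vectors as follows. Consider the slates $S$ made of an item $i$ of class $\alpha$, an item of class $\beta$, and $k-2$ fillers. Let $\Phi(y)(\alpha,\beta)$ be the average of $y_S(i)$ over these slates. We need three properties of $\Phi$.

First, $\Phi$ has bounded norm. A union bound gives
$$\binom{n-5g}{k-2}\Big/\binom{n-2}{k-2}\ge1-\frac{5gk}n\ge\frac12 .$$
Each coordinate of $y$ is used at most once. Hence
$$\|\Phi(y)\|_\mu\le\frac{\binom nk}{g^2\binom{n-5g}{k-2}}\|y\|\le\frac{2n(n-1)}{g^2k(k-1)}\|y\|\le1600\|y\|.\tag{6}$$

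Second, every $p^\tau$ lies in $\Phi(\mathcal R)$: rank the classes according to $\tau$ and put the fillers last.

Third, $f_b\le5\rho/16$ on $\Phi(\mathcal R)$. To see this, fix a permutation $\pi$ of $[n]$. Pick an independent uniform representative of each class, and let $\tau$ be the order that $\pi$ induces on them. An item that wins a slate beats the other non-filler in it, so $\Phi(y^\pi)\le\mathrm E[p^\tau]$ coordinatewise. The bound follows from Theorem 9(i) and (ii), and it extends to $\mathcal R$ by convexity.

Now let $Q$ be a $\delta$-formulation of size $r$, and set
$$Q'=\Phi(Q)+\{p:\|p\|_\mu\le1600\delta\}.$$
This set has size $r+O(N^2)$. By (6), it contains every $p^\tau$, and each of its points is within $3200\delta$ of $\Phi(\mathcal R)$. By Theorem 9(i), on $Q'$ we have
$$f_b\le\frac{5\rho}{16}+O(\delta\sqrt N)\le\frac{7\rho}{16},$$
since $N\le15c_1\delta^{-2}$ and $c_1$ is small.

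Finally, Theorem 9(iii) gives
$$M(b,z)=\Big(\frac{7\rho}{16}-f_b(p^{\tau_z})\Big)+\Big(\frac\rho{16}+e_z\Big).$$
By Theorem 3, the first term has psd rank at most $r+O(N^2)$. The second is nonnegative and depends only on $z$, so it adds at most one. Theorem 6 yields $r+O(m^2)\ge2^{\Omega(m)}$. As $m=\Theta(\lambda)$, the claim follows when $c_0$ is large enough. ∎

Taking $n=\lceil k/\delta^2\rceil$ shows that, for constant $k$, no fitting program and no WFHS relaxation in the sense of Section 2 has size $n^{O(1)}2^{o(1/\delta^2)}$.

**The Term $n/k$.** This term is necessary up to logarithmic factors. For $\delta<1$, let $j=\min\{n,\lceil(n/k)\ln(2/\delta)\rceil\}$. The top $j$ positions of a permutation decide all but a $\delta/2$ fraction of the slates. Keep one permutation for each choice of these positions. The convex hull of their vectors is a linear $\delta$-formulation of size at most $n^j$.

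## 6 A NEARLY OPTIMAL LINEAR PROGRAM

We now show that the term $\delta^{-2}$ is also tight up to logarithmic factors. The LP checks a dataset on small random pools of items, using locally consistent distributions within each pool. In this section, hidden constants may depend on $k$.

**Theorem 11.** *For every constant $k\ge2$ and every $0<\delta<1/2$, there is a linear $\delta$-formulation of size $n^k\cdot2^{O(\delta^{-2}\log^2(1/\delta))}$.*

*Proof.* Let $\varepsilon$ be a small constant multiple of $\delta$. If $n<1/\varepsilon$, the exact LP with one variable per permutation is small enough. So assume $n\ge1/\varepsilon$. Set $q=\lceil1/\varepsilon\rceil$ and $t=\lceil\varepsilon^{-2}\ln q\rceil$. Let $s$ be the least multiple of $q$ that is at least $(t+k)(t+1)$.

For a dataset $y$ and a tuple $\mathbf i\in[n]^k$, let $y(\mathbf i)\in\mathbb R^k$ list the winning probabilities of the entries of $\mathbf i$ in the slate they form. If an entry is repeated, set $y(\mathbf i)=0$. For a tuple of *labels* $x\in[q]^k$, let $\operatorname{top}(x)$ be the indicator vector of its unique largest entry, or $0$ if the maximum is tied.

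A *pool* is a tuple $U\in[n]^s$. A *local system* $\theta$ consists of a distribution $\theta_J$ on $[q]^J$ for each set $J\subseteq[s]$ of at most $t+k$ positions, consistent under taking marginals. Define
$$d_U(y)=\min_\theta\ \mathrm E_J\big|\,y(U_J)-\mathrm E_{x\sim\theta_J}\operatorname{top}(x)\big|_1,$$
where $J$ is a uniform $k$-tuple of distinct positions. The function $d_U$ is convex and takes values in $[0,2]$. Its epigraph has a linear description of size $(sq)^{O(t)}$. Let $\bar d(y)$ be the mean of $d_U(y)$ over a uniform pool.

*RUMs have small $\bar d$.* For $y=y^\pi$, sort the positions of $U$ according to $\pi$, cut them into $q$ equal blocks, and label the blocks $q,\dots,1$ from the top. A tuple $J$ contributes only if two of its positions share an item or a label. This has probability at most $k^2(1/n+1/q)$. By convexity,
$$\bar d(y)=O(\varepsilon)\qquad\text{for all }y\in\mathcal R.\tag{7}$$

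*Datasets with small $\bar d$ are close to RUMs.* We show that every dataset $y$ satisfies
$$\epsilon_1(y)\le2\bar d(y)+O(\varepsilon).\tag{8}$$

Draw a uniform pool and list its positions in random order. Let $I_1,\dots,I_s$ be the corresponding items; they are independent and uniform. Label the first $t+k$ positions using an optimal local system for the pool, and let $Y_a$ be the pair consisting of $I_a$ and its label. The sequence $Y_1,\dots,Y_{t+k}$ is exchangeable.

Let $H$ denote entropy in nats, and let $a<t+k$. By consistency of the local system, $I_{a+1},\dots,I_s$ are exchangeable given $Y_{\le a}$. The first $a$ labels have entropy at most $a\ln q$. Therefore
$$H(I_{a+1}\mid Y_{\le a})\ge\frac{H(I_{a+1},\dots,I_s\mid Y_{\le a})}{s-a}\ge\ln n-\frac{a\ln q}{s-a}\ge\ln n-\varepsilon^2.\tag{9}$$
The numbers $H_a=H(Y_{a+1}\mid Y_{\le a})$ are nonincreasing by exchangeability, and they lie in $[\ln n-\varepsilon^2,\ln n+\ln q]$. By telescoping, some $a<t$ has $H_a-H_{a+k-1}=O(\varepsilon^2)$. Fix this $a$.

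Let $\nu$ be the conditional law of $Y_{a+1}$ given $Y_{\le a}$. The expected relative entropy of the conditional law of $(Y_{a+1},\dots,Y_{a+k})$ with respect to $\nu^{\otimes k}$ equals
$$\sum_{l=0}^{k-1}(H_a-H_{a+l})=O(\varepsilon^2).$$
Obtain $\nu'$ from $\nu$ by making the item uniform and keeping the law of the label given the item, chosen arbitrarily where undefined. By (9) and Pinsker's inequality, the expected total variation distance between $\nu$ and $\nu'$ is at most $\varepsilon$. A second application of Pinsker's inequality shows that the law of $(Y_{a+1},\dots,Y_{a+k})$ is within total variation distance $O(\varepsilon)$ of the mixture $\mathrm E[\nu'^{\otimes k}]$.

Under both of these laws, the tuple of items is uniform in $[n]^k$. Let $w(\mathbf i)$ and $w'(\mathbf i)$ be the respective conditional expectations of $\operatorname{top}$, given that this tuple is $\mathbf i$. Then $\mathrm E_{\mathbf i}|w(\mathbf i)-w'(\mathbf i)|_1=O(\varepsilon)$. By Jensen's inequality, $\mathrm E_{\mathbf i}|y(\mathbf i)-w(\mathbf i)|_1\le\bar d(y)$.

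Define a RUM $R$ as follows: draw $\nu'$, label each item $i$ independently from $\nu'(\cdot\mid i)$, and sort by decreasing label, breaking ties arbitrarily. If $\mathbf i$ has distinct entries, then $R(\mathbf i)\ge w'(\mathbf i)$ coordinatewise. Since $y(\mathbf i)$ and $R(\mathbf i)$ are probability vectors,
$$|y(\mathbf i)-R(\mathbf i)|_1=2\,\big|(y(\mathbf i)-R(\mathbf i))_+\big|_1\le2\,|y(\mathbf i)-w'(\mathbf i)|_1 .$$
Repeated entries have probability $O(\varepsilon)$, so averaging proves (8).

*Choosing the pools.* In the distance $\max_S|y_S-y'_S|_1$, each $d_U$ is $1$-Lipschitz, and the datasets have an $\varepsilon$-net of cardinality $(1/\varepsilon)^{O(n^k)}$. Draw $O(n^k\varepsilon^{-2}\log(1/\varepsilon))$ independent pools. By Hoeffding's inequality and a union bound over the net, with high probability the average of $d_U(y)$ over these pools is within $3\varepsilon$ of $\bar d(y)$ for every dataset $y$.

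Fix such pools. Let $Q$ be the set of datasets for which this average is at most $c_2\varepsilon$. For a large enough constant $c_2$, (7) gives $\mathcal R\subseteq Q$. By (8), every point of $Q$ is within $O(\varepsilon)\le\delta$ of $\mathcal R$. The size of $Q$ is $n^k(sq)^{O(t)}$, as claimed. ∎

## 7 CONCLUSIONS

For constant $k$, and up to polynomial factors in $n$, the smallest formulation for fitting a RUM to $k$-slates with error $\delta$ has size $2^{\tilde\Theta(\min\{n,1/\delta^2\})}$. Semidefinite constraints can improve on linear ones by at most logarithmic factors in the exponent. We have not closed the $\log^2(1/\delta)$ gap between Theorems 10 and 11, and the best upper bound for growing $k$ remains open. It would also be interesting to know whether algorithms that choose their constraints after seeing the data can achieve a better dependence on $\delta$.

## References

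- N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
- B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *FOCS*, 2016.
- B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
- J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Programming*, 2015.
- H. Chang, K. Saito, and M. Zhu. Alternative computational formulations for testing discrete-choice random utility models: half-space and network-flow formulations. arXiv:2611.19177, 2026.
- F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Approximating a RUM from distributions on $k$-slates. *AISTATS*, 2023.
- C. Davis-Stober, J.-P. Doignon, S. Fiorini, F. Glineur, and M. Regenwetter. Extended formulations for order polytopes through network flows. *J. Math. Psychology*, 2018.
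- H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.
- T. Figiel, J. Lindenstrauss, and V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 1977.
- S. Fiorini. A short proof of a theorem of Falmagne. *J. Math. Psychology*, 2004.
- J. Gouveia, P. Parrilo, and R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.
- D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *TCS*, 2001.
- V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.*, 2015.
- P. Kothari and A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
- J. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
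- A. Maksimenko. Boolean quadric polytopes are faces of linear ordering polytopes. *Siberian Electronic Math. Reports*, 2017.
- OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- O. Regev and R. Rosen. Lattice problems and norm embeddings. *STOC*, 2006.
- G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.
- Y. Yoshida and Y. Zhou. Approximation schemes via Sherali–Adams hierarchy for dense constraint satisfaction problems and assignment problems. *ITCS*, 2014.
- Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
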